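# A polynomial-time penalty method for local solutions of slightly perturbed bilevel programs with a nonconvex lower level of fixed size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider smooth bilevel programs whose lower level is a nonconvex problem on a box, with a fixed number of variables and of inequality constraints. We assume that the data and their derivatives are bounded, that a feasible point is known, and that the lower level inequalities, if there are any, satisfy a uniform Mangasarian–Fromovitz condition. For every fixed $k\ge2$ we give a deterministic algorithm that computes an exact strict local solution of a nearby bilevel program. The lower level data and the constraints of that program differ from the given ones by at most $\delta$ in the $C^k$ norm, and its objective differs by a quadratic of size $\delta$. In a real-number model, the running time is polynomial in $1/\delta$, in the numbers of upper level variables and constraints, and in the reciprocal of the Mangasarian–Fromovitz constant. The lower level solutions may be degenerate and nonunique, and partial calmness is not assumed.

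**Key Words.** Bilevel program, nonconvex lower level, local solution, backward error, penalty method, computational complexity.

**2020 Mathematics Subject Classification.** 65K10, 90C26, 90C60.

## 1 Introduction.

This paper is about the cost of computing a local solution of the bilevel program

$$\text{(BP)}\qquad \min\ F(x,y)\quad\text{s.t.}\quad g_i(x,y)\le0,\ i=1,\dots,l,\qquad y\in S(x),$$

where $x\in\mathbb R^n$ and $S(x)$ is the set of global solutions of

$$(\mathrm P_x)\qquad \min_{y\in Y}\ f_0(x,y)\quad\text{s.t.}\quad f_j(x,y)\le0,\ j=1,\dots,p,$$

with $Y=[0,1]^m$. No function is assumed convex. For $p=0$ we have a simple bilevel program, such as the moral hazard model of Mirrlees [15].

Mirrlees showed that a solution may be lost when $(\mathrm P_x)$ is replaced by its first order condition. Ye and Zhu [22] therefore kept both that condition and the constraint $f_0(x,y)\le V(x)$, where $V$ is the lower level value function. The result is the combined program (CP). Using the integral entropy function of [12], Xu and Ye [20] gave a smoothing augmented Lagrangian method for (CP). Its accumulation points are Karush–Kuhn–Tucker (KKT) points provided that the penalty parameters stay bounded, which they expected because (CP) is often partially calm. A sufficient qualification condition for a related method was given in [21], and partial calmness was proved generic for $n=1$ in [11].

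These results leave open whether a local solution, as opposed to a stationary point, can be found at reasonable cost without regularity assumptions on the unknown limit. The global methods of [16, 19] have no complexity bound polynomial in $n$. Recent complexity bounds concern stationary points. They either replace lower level optimality by a stationarity condition [2, 23] or assume that the lower level solutions form a regular manifold [14]. Without such structure, the function $x\mapsto\min_{y\in S(x)}F(x,y)$ can be essentially any lower semicontinuous function [4]. In the linear case, a lower level with a fixed number of variables gives polynomial solvability [8].

Some tolerance is unavoidable. Unless P = NP, one cannot even get close to a local minimizer of a quadratic program in polynomial time [1]. We therefore measure *backward error*: we ask for an exact local solution of a program with nearby data. In smooth unconstrained minimization this amounts to approximate second order stationarity, which can be achieved in polynomial time [18]. We prove the corresponding result for (BP).

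Let $\|\varphi\|_k$ be the supremum of the operator norms of the derivatives of $\varphi$ of orders $0,\dots,k$.

**Assumption 1.1**

(i) *The functions $F,g_i,f_j$ are of class $C^{k+1}$ and have $\|\cdot\|_{k+1}\le1$ on $\mathbb R^n\times[-2,3]^m$.*

(ii) *A feasible point $(x^0,y^0)$ of* (BP) *is given.*

(iii) *A number $\mu\in(0,1]$ with the following property is given. Let $X_\mu$ be the set of $x$ for which some point of $Y$ satisfies $g_i(x,\cdot)\le\mu$ for all $i$. If $x\in X_\mu$, $y\in Y$ and $f_j(x,y)\le\mu$ for $j=1,\dots,p$, then there is $y'\in Y$ with*
$$f_j(x,y)+\nabla_yf_j(x,y)^T(y'-y)\le-\mu,\qquad j=1,\dots,p.$$

The bound $1$ in (i) is a normalization. Condition (iii) is a uniform Mangasarian–Fromovitz condition on the constraints of $(\mathrm P_x)$. It does not involve $f_0$, and for $p=0$ it holds with $\mu=1$.

An *evaluation* returns the data and their first two derivatives at one point. An *operation* is an arithmetic operation or comparison of real numbers, or the extraction of the real roots of a univariate polynomial whose degree is bounded in terms of $m,p,k$.

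**Theorem 1.1** *Fix $m\ge1$, $p\ge0$ and $k\ge2$. There are a constant $C_0$ and a deterministic algorithm with the following property. Let Assumption 1.1 hold, let $\delta\in(0,1]$, and put $T=(l+2)/(\mu\delta)$. After at most $T^{C_0}$ evaluations and $n^3T^{C_0}$ operations, the algorithm returns a point $\bar z=(\bar x,\bar y)$ with $F(\bar z)\le F(x^0,y^0)+\delta$ and a bilevel program $(\widetilde{\mathrm{BP}})$ with data $\tilde F,\tilde g_i,\tilde f_j$ such that:*

(a) *$\|\tilde f_j-f_j\|_k\le\delta$ and $\|\tilde g_i-g_i\|_k\le\delta$ on $\mathbb R^n\times Y$, and*
$$\tilde F(z)=F(z)+v^T(z-\bar z)+\delta\|z-\bar z\|^2\quad\text{with }\|v\|\le\delta.$$

(b) *$\bar z$ is feasible for $(\widetilde{\mathrm{BP}})$. In particular, $\bar y$ is an exact global solution of its lower level program at $\bar x$.*

(c) *Every feasible point $z=(x,y)$ of $(\widetilde{\mathrm{BP}})$ with $\|x-\bar x\|\le T^{-C_0}$ satisfies*
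$$\tilde F(z)\ge\tilde F(\bar z)+\tfrac\delta2\|z-\bar z\|^2.$$

The number of evaluations and the radius in (c) do not depend on $n$. Part (c) does not require $y$ to be near $\bar y$, so $\bar z$ is also better than all distant lower level solutions. The penalty parameter is fixed in advance and is polynomial in $T$. To our knowledge, no polynomial bound for local solutions in this sense was known, even for $m=1$ and $p=0$. The exponent $C_0$ is very large, so this is a complexity result and not a proposal for numerical use.

The proof has two main steps. First, a small perturbation makes the nearly optimal lower level points sparse, simultaneously for all $x$. A quadratic penalty then splits locally into semialgebraic functions of boundedly many variables. Second, we subtract from the penalty a small term with kinks along the singularities of these functions. This drives the iterates to points where the penalty is smooth, so that second order steps can be used.

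Several ideas come from earlier work. That a minimizer of a Lagrangian or penalty function solves a problem with shifted constraints goes back to Everett [10]. That small perturbations move minimizers away from singularities is the theme of Jensen's lemma [6, Lemma A.3] and of [9]. For linear constraints, perturbation is used in this way in [13]. The method of [7] escapes saddle points of a Moreau envelope, but assumes quantitative smoothness of the envelope. Here that smoothness has to be produced by the algorithm.

Section 2 gives an algorithm for a class of nonsmooth functions. Section 3 applies it to (BP) and proves Theorem 1.1. Section 4 draws consequences for the unperturbed program.

Vector norms are Euclidean. We write $\varphi^\vee$ for the largest component of a vector function $\varphi$, and $\partial_e$ for the derivative in direction $e$. We use the following standard facts from real algebraic geometry [3].

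* **(S1)** Sets defined by first order formulas over the reals are semialgebraic. The finite members of a semialgebraic family have bounded cardinality. A positive semialgebraic function of $\rho$ is bounded below by a power of $1/\rho$ for large $\rho$.
* **(S2)** For each semialgebraic $\varphi:\mathbb R^\nu\to\mathbb R$ there is a nonconstant polynomial $P$ such that $\varphi$ is $C^3$ on $\{P\ne0\}$. On each bounded subset of $\{P\neq0\}$, the function $|P|^D\|\nabla^3\varphi\|$ is bounded for some $D$ [3, Proposition 2.6.4].
* **(S3)** By cylindrical decomposition, a fixed semialgebraic map can be evaluated in a bounded number of operations. This applies to derivatives of a fixed semialgebraic function, and to a selection of nearest points in a fixed closed semialgebraic set.

## 2 A descent algorithm for a class of nonsmooth nonconvex functions

We minimize a function $E$ on a convex set $W$, starting at $w^0\in W$. The singularities of $E$ are described by a finite family $\mathcal P$ of nonconstant polynomials of degree at most $D$.

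For each $P\in\mathcal P$, choose a unit vector $e_P$ at which the leading form of $P$ is nonzero. Scale $P$ so that $\partial_{e_P}^{\deg P}P=1$, and put
$$P_j:=\partial_{e_P}^{\deg P-j}P\quad(0\le j\le\deg P),\qquad R:=\sum_{P\in\mathcal P}\sum_{j=1}^{\deg P}|P_j|.$$
Thus $P_0=1$, $\partial_{e_P}P_j=P_{j-1}$ and $P_{\deg P}=P$. Let $W_0:=\{w\in W:E(w)\le2\}$. For each $w\in W_0$ we are also given a finite set $\mathcal T(w)\subset W$ of trial points.

**Assumption 2.1** *There is $L\ge2$ such that:*

(i) *$E\ge-1$, $E(w^0)\le1$, and $W$ contains the ball of radius $1/L$ around each point of $W_0$.*

(ii) *On $W$, the function $E$ is $L$-Lipschitz, $E-\frac L2\|\cdot\|^2$ is concave, and $\sum_P\sum_{j\ge1}\|P_j\|_3\le L$.*

(iii) *If $\operatorname{dist}(w,W_0)<1/L$, $0<s\le1$, and $|P(w)|\ge s$ for all $P\in\mathcal P$, then $E$ is $C^3$ near $w$ and $\|\nabla^3E(w)\|\le Ls^{-D}$.*

Given $\varepsilon\in(0,1/L]$, the merit function is
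$$G:=E-\varepsilon R.$$
Set $\beta_0=1$ and
$$\alpha_j=\frac{\varepsilon\beta_{j-1}}{4L},\qquad \beta_j=\frac{\alpha_j\beta_{j-1}}2\qquad(j=1,\dots,D),$$
$$L_1=2L(2/\beta_D)^D,\qquad r=\frac{\varepsilon}{L_1},\qquad\Delta=\frac{\varepsilon^2r^2}{4L}.$$
Then $r\le\beta_D/(2L)\le\alpha_j\le1/L$ for all $j$. Moreover, $1/\Delta$ is at most a power of $L/\varepsilon$ whose exponent depends only on $D$.

**Algorithm 2.1** *Start with $w=w^0$. Return to Step 1 after every change of $w$.*

1. *If $|P_j(w)|<\beta_j$ for some $P$ and $j$, take the least such $j$ for this $P$. Move to whichever of $w\pm\alpha_je_P$ has the smaller value of $G$.*
2. *If $\|\nabla G(w)\|>\varepsilon r$, move a distance $\varepsilon r/(2L)$ in the direction $-\nabla G(w)$.*
3. *If a unit vector $e$ satisfies $e^T\nabla^2G(w)e<-\varepsilon$, move to whichever of $w\pm re$ has the smaller value of $G$.*
4. *If some $w'\in\mathcal T(w)$ satisfies $G(w')\le G(w)-\Delta$, move to $w'$. Otherwise stop.*

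**Lemma 2.1** *Let Assumption 2.1 hold and let $w\in W_0$. If Step 1 does not apply, then $G$ is $C^3$ with $\|\nabla^3G\|\le L_1$ on the ball of radius $r$ around $w$. Any move from $w$ decreases $G$ by at least $\Delta$.*

**Proof.** Suppose that Step 1 applies. Write $q=P_j$, $e=e_P$ and $\alpha=\alpha_j$. Taylor's formula and the triangle inequality give, for every polynomial $q'$ occurring in $R$,
$$|q'(w+\alpha e)|+|q'(w-\alpha e)|\ge2|q'(w)|-\alpha^2\|q'\|_3 .$$
For $q$ itself we use the difference of the two values in place of their sum:
$$|q(w+\alpha e)|+|q(w-\alpha e)|\ge2\alpha|\partial_eq(w)|-\alpha^2\|q\|_3 .$$
By the choice of $j$, we have $|\partial_eq(w)|\ge\beta_{j-1}$ and $|q(w)|<\alpha\beta_{j-1}/2$. Assumption 2.1(ii) now gives
$$G(w+\alpha e)+G(w-\alpha e)-2G(w)\le2L\alpha^2-\varepsilon\alpha\beta_{j-1}=-2L\alpha^2.$$
So $G$ decreases by at least $L\alpha^2\ge\Delta$.

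Suppose that Step 1 does not apply. Then every $|P_j|$ is at least $\beta_D-Lr\ge\beta_D/2$ on the ball of radius $r$ around $w$. Hence $R$ is a polynomial there, and the smoothness assertion follows from Assumption 2.1(ii) and (iii). We also have $\nabla^2G\preceq2LI$ on this ball.

Step 2, with length $\alpha=\varepsilon r/(2L)$, therefore decreases $G$ by at least $\alpha\varepsilon r-L\alpha^2=\Delta$. Step 3 decreases it by at least $\varepsilon r^2/2-L_1r^3/6=\varepsilon r^2/3\ge\Delta$. For Step 4 the assertion holds by definition. ■

**Theorem 2.1** *Under Assumption 2.1, Algorithm 2.1 stays in $W_0$ and stops after at most $3/\Delta$ moves. Its last point $\bar w$ satisfies $E(\bar w)\le E(w^0)+\varepsilon L$ and $\|\nabla E(\bar w)\|\le2\varepsilon L$. Moreover,*
$$E(w)\ge E(\bar w)+\nabla E(\bar w)^T(w-\bar w)-2\varepsilon L\|w-\bar w\|^2\tag{2.1}$$
*for every $w\in W$ such that $\|w-\bar w\|\le r$ or $\operatorname{dist}(w,\mathcal T(\bar w))\le\Delta/(2L)$.*

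**Proof.** On $W$ we have $0\le\varepsilon R\le\varepsilon L\le1$. Thus $G\ge-2$, $G(w^0)\le1$, and $G(w)\le1$ implies $w\in W_0$. Lemma 2.1 and induction give the first assertion and the bound on $E(\bar w)$.

At termination, $\|\nabla G(\bar w)\|\le\varepsilon r$ and $\nabla^2G(\bar w)\succeq-\varepsilon I$. In particular, $\|\nabla E(\bar w)\|\le\varepsilon r+\varepsilon L\le2\varepsilon L$.

Let $w$ be as in the statement and put $h=w-\bar w$. We claim that
$$G(w)\ge G(\bar w)+\nabla G(\bar w)^Th-2\varepsilon\|h\|^2.\tag{2.2}$$
For $\|h\|\le r$ this follows from Taylor's formula. Let $\|h\|>r$. Since $G$ is $2L$-Lipschitz and Step 4 made no move,
$$G(w)\ge G(\bar w)-2\Delta\ge G(\bar w)-\varepsilon\|h\|^2.$$
Also $\nabla G(\bar w)^Th\le\varepsilon r\|h\|\le\varepsilon\|h\|^2$. This proves (2.2).

Finally, $|P_j(w)|\ge\operatorname{sign}(P_j(\bar w))P_j(w)$, so
$$R(w)\ge R(\bar w)+\nabla R(\bar w)^Th-\tfrac L2\|h\|^2 .$$
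Adding $\varepsilon$ times this inequality to (2.2) gives (2.1). ■

## 3 The penalty method for bilevel programs

In this section Assumption 1.1 holds. The letter $C$ denotes constants that depend only on $m,p,k$ and may change from line to line. Replacing $\delta$ by $\mu\delta/(4m)$ strengthens the conclusion of Theorem 1.1 and only changes $C_0$. We may therefore assume
$$\delta\le\mu/(4m).\tag{3.1}$$

### 3.1 Making the nearly optimal points sparse

Put $d=4mk$. Let $\mathcal A$ be the family of polynomial maps $\pi=(\pi_0,\dots,\pi_p)$ on $\mathbb R^m$ of the form
$$\pi_j(\theta)=\sum_{i=1}^m\frac{\theta_i^d}{i+j}+\text{terms of total degree less than }d.$$

**Lemma 3.1** *There are constants $K$ and $C$ with the following property. If $\rho\ge2$ and the coefficients of $\pi\in\mathcal A$ are at most $\rho$ in absolute value, then the set*
$$\{\theta\in Y:\pi^\vee(\theta)\le\min_Y\pi^\vee+\rho^{-C}\}$$
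*is covered by $K$ balls of radius $1/\rho$.*

**Proof.** We first show that $\pi^\vee$ has finitely many minimizers on $Y$. Let $\lambda$ be its minimum. Consider a minimizer in the relative interior of a face with a nonempty set $I$ of free coordinates, and let $A$ be the set of $j$ with $\pi_j=\lambda$ at that point. The gradients of these $\pi_j$ along the face are linearly dependent. So the free coordinates solve
$$\pi_j=\lambda\quad(j\in A),\qquad\operatorname{rank}(\partial_i\pi_j)_{j\in A,\,i\in I}<|A|.$$

Suppose that this algebraic system has infinitely many solutions in $\mathbb C^I$. Then its solution set is unbounded. Normalizing a divergent sequence of solutions gives in the limit a vector $\theta\ne0$ with
$$\sum_{i\in I}\frac{\theta_i^d}{i+j}=0\quad(j\in A),\qquad\operatorname{rank}\Big(\frac{\theta_i^{d-1}}{i+j}\Big)_{j\in A,\,i\in I}<|A|.$$
Every square submatrix of the Cauchy matrix $(1/(i+j))$ is nonsingular. The rank condition thus says that $\theta$ has fewer than $|A|$ nonzero entries. The corresponding columns are then linearly independent, which contradicts the equations.

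There are finitely many faces and sets $A$, so the minimizers are finite in number. By (S1), their number has a bound $K$ independent of $\pi$.

Fix $\rho$. There is $\tau\in(0,1]$ such that, for every $\pi$ with coefficients bounded by $\rho$, the $\tau$-minimizers of $\pi^\vee$ are covered by $K$ balls of radius $1/\rho$. Otherwise we could take counterexamples with $\tau\to0$ whose coefficients converge. Their $\tau$-minimizers would eventually lie in the balls around the minimizers of the limit.

The supremum of such $\tau$ is a positive, nonincreasing, semialgebraic function of $\rho$. By (S1), there is $C$ such that it exceeds $\rho^{-C}$ for all $\rho\ge2$. ■

Put $K_1=12^mK$ and $J=dK_1$. Let $N_0\ge\max\{J,k+2\}$ be an integer, and put $H=1/N_0$ and $N=JN_0$. Let $B$ be the cardinal B-spline of degree $k+1$, and define the Schoenberg operator in the variable $y$ by
$$(Q\varphi)(x,y)=\sum_{\iota\in\mathbb Z^m}\varphi(x,H\iota)\prod_{i=1}^mB(y_i/H-\iota_i),\qquad y\in Y.$$
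Let $\omega$ be the $1$-periodic function that equals $s^{d/2}(1-s)^{d/2}$ on $[0,1]$. It is of class $C^k$, and its leading coefficient is $1$. Define
$$\hat f_j(x,y)=(Qf_j)(x,y)+H^{k+1}\sum_{i=1}^m\frac{\omega(y_i/H)}{i+j}+\chi_j(y),\qquad j=0,\dots,p,\tag{3.2}$$
where the quadratics $\chi_j$ are chosen below. Write $e_0=(1,0,\dots,0)\in\mathbb R^{p+1}$.

**Lemma 3.2** *The $\chi_j$ can be chosen so that:*

(a) *$\|\hat f_j-f_j\|_k\le CH$ on $\mathbb R^n\times Y$.*

(b) *$\hat f_j(x^0,\cdot)\ge f_j(x^0,\cdot)$ on $Y$, with equality at $y^0$.*

(c) *For some $\tau=N^{-C}<1$, the following holds for all $x$ and all $|t|\le3$. In each cube of the grid of mesh $H$, the points at which $(\hat f(x,\cdot)-te_0)^\vee$ is within $\tau$ of its minimum over $Y$ are covered by $K$ balls of radius $1/N$.*

**Proof.** By the differentiation formula for B-splines [5], a partial derivative of $Q\varphi$ in $y$ of order at most $k$ is a convex combination of difference quotients of $\varphi$. Each quotient is an average of the same derivative of $\varphi$ over points within $CH$ of $y$. Applying this to $f_j$ and its directional derivatives in $x$ gives $\|Qf_j-f_j\|_k\le CH$. The second term of (3.2) also has norm at most $CH$.

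Let $\psi_j(y)$ be the sum of the first two terms of (3.2) minus $f_j$, taken at $x=x^0$. Then $\|\psi_j\|_2\le C_1H$ for a constant $C_1$. The choice
$$\chi_j(y)=-\psi_j(y^0)-\nabla\psi_j(y^0)^T(y-y^0)+C_1H\|y-y^0\|^2$$
gives (a) and (b).

On a grid cube write $y=H(\iota+\theta)$ with $\theta\in Y$. There $Qf_j$ has total degree at most $m(k+1)<d$ in $\theta$. Hence $H^{-k-1}(\hat f(x,\cdot)-te_0)$ belongs to $\mathcal A$, and its coefficients are bounded by some $\rho=CH^{-k-1}\ge J$. Lemma 3.1 gives (c). ■

We now fix $N_0=\lceil C/\delta\rceil$, with $C$ so large that $\|\hat f_j-f_j\|_k\le\delta/2$.

### 3.2 The penalty function

We use the scaled variable $\xi=Ny\in\Gamma:=[0,N]^m$, and call the closed unit cubes of the integer grid *cells*. Take the tensor product B-splines of degree $d$ and class $C^k$ in each variable, with knots at the integers. They have the following properties [5].

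* The family is invariant under integer translations.
* Its members are nonnegative, sum to one, and have supports of side at most $d+1$.
* Those that do not vanish identically on a given cell form a basis of the polynomials of degree at most $d$ in each variable on that cell.

For a coefficient vector $u$, let $s_u=(s_{u,0},\dots,s_{u,p})$ be the corresponding $\mathbb R^{p+1}$-valued spline on $\Gamma$. Then $|s_{u,j}|\le\|u\|$, and the entries of $u$ are bounded by $C\sup\|s_u\|$.

The function $\xi\mapsto\hat f(x,\xi/N)$ is such a spline. Denote its coefficient vector by $a(x)$, and that of the constant $e_0$ by $\mathbf 1$. The entries of $a$ and their derivatives up to order three are bounded by $C$.

For a union of cells $\Lambda$, let $u_\Lambda$ consist of the coefficients of the B-splines that do not vanish identically on $\Lambda$. Define the nonempty closed semialgebraic sets
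$$\mathcal K_\Lambda=\{u_\Lambda:s_u^\vee\ge0\text{ on }\Lambda\},$$
$$\mathcal M_\Lambda=\{(\xi,u_\Lambda)\in\Lambda\times\mathcal K_\Lambda:s_{u,0}(\xi)=s_u^\vee(\xi)=0\},$$
and put $\mathcal M=\mathcal M_\Gamma$.

The set $\mathcal M$ expresses the value function constraint. For the lower level program with data $s_u$, the definition gives two implications.

* **(M1)** If $\xi$ is a global solution with value $t$, then $(\xi,u-t\mathbf 1)\in\mathcal M$.
* **(M2)** If $(\xi,u-t\mathbf 1)\in\mathcal M$, then $\xi$ is feasible with value $t$, and no point satisfying all $p$ constraints strictly has a smaller value.

Choose $\kappa=N^{-C}$ so small that $6\kappa\le\tau$, $\kappa\le\delta/4$, and
$$\|s_{u,j}(N\,\cdot)\|_k\le\delta/2\quad\text{whenever }\|u\|\le2\kappa.\tag{3.3}$$
The penalty parameter is $c=3/\kappa^2$. For $w=(x,t,\eta,u,\sigma)$ with $t\in\mathbb R$, $\eta\in[-2,N+2]^m$ and $\sigma\in\mathbb R^l$, define
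$$\begin{aligned}E(w)=F(x,\eta/N)+c\Big[&\|u-a(x)+t\mathbf 1\|^2+\|\sigma-g(x,\eta/N)\|^2\\&+\operatorname{dist}^2((\eta,u),\mathcal M)+\operatorname{dist}^2(\sigma,\mathbb R^l_-)\Big].\end{aligned}\tag{3.4}$$

With $t^0=f_0(x^0,y^0)$, we start at
$$w^0=\big(x^0,\ t^0,\ Ny^0,\ a(x^0)-t^0\mathbf 1,\ g(x^0,y^0)\big).$$
By Lemma 3.2(b), $y^0$ solves the lower level program with data $\hat f(x^0,\cdot)$. So (M1) gives $E(w^0)=F(x^0,y^0)\le1$.

If $E(w)\le2$, then the bracket in (3.4) is at most $\kappa^2$. In that case $\operatorname{dist}(\eta,\Gamma)\le\kappa$, and $t$ is within $2\kappa$ of a value of $\hat f_0$, so $|t|\le3$. Consequently all entries of $(t,u,\sigma)$ are bounded by a constant $C_2$. Let $W$ be the set of $w$ for which $\eta\in[-2,N+2]^m$ and these entries are bounded by $C_2+3$. The variable $x$ is unrestricted.

Call two cells *linked* if some B-spline vanishes identically on neither of them. Cells that touch are linked, so cells that are not linked are at distance at least $1$. Given $w\in W_0$, call a cell *active* if $s_u^\vee\le3\kappa$ somewhere on it. The connected components of the active cells under linking are the *clusters* $\Lambda_1,\Lambda_2,\dots$ of $w$. Different clusters involve disjoint sets of coefficients. Put
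$$\Phi_i(\eta',u')=\operatorname{dist}^2\big((\eta',u'_{\Lambda_i}),\mathcal M_{\Lambda_i}\big)+\sum_{j\ne i}\operatorname{dist}^2\big(u'_{\Lambda_j},\mathcal K_{\Lambda_j}\big).$$

**Lemma 3.3** *Let $w\in W_0$.*

(a) *Each cluster has at most $K_1$ cells.*

(b) *Let $\eta'\in\mathbb R^m$ and $\|u'-u\|\le\kappa$. If one of the numbers $\operatorname{dist}^2((\eta',u'),\mathcal M)$ and $\min_i\Phi_i(\eta',u')$ is at most $4\kappa^2$, then they are equal.*

(c) *There is a single index $i$ such that $\operatorname{dist}^2(\cdot,\mathcal M)=\Phi_i$ on the ball of radius $\kappa$ around $(\eta,u)$. It satisfies $\operatorname{dist}(\eta,\Lambda_i)\le3\kappa$.*

**Proof.** (a) Let $\varphi(\xi)=(\hat f(x,\xi/N)-te_0)^\vee$. Then $|\varphi-s_u^\vee|\le\kappa$. Since $u$ is within $\kappa$ of $\mathcal K_\Gamma$, we also have $\varphi\ge-2\kappa$. Every active cell therefore contains a point at which
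$$\varphi\le4\kappa\le\min\varphi+\tau.$$
A unit ball meets at most $4^m$ cells. By Lemma 3.2(c), each cube of the grid of mesh $J$ in $\Gamma$ contains at most $4^mK$ active cells.

A cluster with more than $K_1$ cells would contain a connected family of $K_1+1$ cells. The positions of linked cells differ by at most $d$ in each coordinate. Since $J=dK_1$, this family would lie in $3^m$ cubes of mesh $J$. These contain at most $12^mK=K_1$ active cells, a contradiction.

(b) Let $(\xi,u'')$ be within $2\kappa$ of $(\eta',u')$. Then $\|u''-u\|\le3\kappa$, so $s_{u''}^\vee>0$ on every inactive cell. Hence $(\xi,u'')\in\mathcal M$ if and only if, for some $i$,
$$(\xi,u''_{\Lambda_i})\in\mathcal M_{\Lambda_i}\quad\text{and}\quad u''_{\Lambda_j}\in\mathcal K_{\Lambda_j}\ \text{ for all }j\ne i.$$
For fixed $i$, these conditions involve disjoint groups of variables. They define a product set, and the squared distance to that set is $\Phi_i$. This proves (b).

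(c) On the stated ball, the distance to $\mathcal M$ is at most $2\kappa$, so (b) applies. Any minimizing index satisfies $\operatorname{dist}(\eta,\Lambda_i)\le3\kappa$. Different clusters are at distance at least $1>6\kappa$, so only one index has this property. ■

For $w\in W_0$ and $\eta'\in[-1,N+1]^m$, define
$$w[\eta']=\big(x,\ t,\ \eta',\ u,\ \sigma+g(x,\eta'/N)-g(x,\eta/N)\big).\tag{3.5}$$
The unit ball around this point lies in $W$. Moving to such points lets the algorithm switch to a distant lower level solution.

**Lemma 3.4** *There is a family $\mathcal P$ of at most $CN^m+l$ polynomials such that Assumption 2.1 holds with $D\le C$ and $L=(cN(l+2))^{C}$.*

**Proof.** Consider all connected families $\Lambda$ of at most $K_1$ cells of $\Gamma$. There are at most $CN^m$ of them. Up to integer translation, they belong to a finite list that depends only on $m,p,k$. After translating $\eta$ and renumbering the coefficients, the functions
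$$\operatorname{dist}^2(\cdot,\mathcal K_\Lambda)\quad\text{and}\quad\operatorname{dist}^2(\cdot,\mathcal M_\Lambda)$$
therefore come from a fixed finite list of semialgebraic functions.

Apply (S2) to each function in the list. Let $\mathcal P$ consist of the resulting polynomials, written in the variables of each $\Lambda$, together with $\sigma_1,\dots,\sigma_l$.

Part (i) of Assumption 2.1 follows from the definition of $W$. For (ii), the first three terms of (3.4) have derivatives up to order three bounded on $W$ by a power of $cN(l+2)$. These bounds are in operator norm and do not involve $n$. The polynomials $P_j$ and the Lipschitz constants of the last two terms obey such a bound as well. The concavity assertion follows because $\operatorname{dist}^2(\cdot,Z)-\|\cdot\|^2$ is concave for every nonempty set $Z$.

For (iii), note that $1/L\le\kappa$. By Lemma 3.3(a) and (c), near any point at distance less than $1/L$ from $W_0$ the function $\operatorname{dist}^2(\cdot,\mathcal M)$ is a sum of at most $N^m$ functions from the list. Their translated arguments lie in a fixed bounded set, so (S2) bounds their third derivatives. The last term of (3.4) is locally a quadratic wherever all $\sigma_i\ne0$. ■

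We are free to enlarge the exponent in $L$. We take it large enough that $L$ also bounds $\|\mathbf 1\|$, the first two derivatives of $a$ and $g$, and the first two derivatives of the maps (3.5) and (3.9) below. Each of these quantities is at most $C(N^m+l)$.

**Algorithm 3.1**

1. *Form $E$, $w^0$ and $\mathcal P$. Set $\varepsilon=\delta/(12L^3)$, and define $\Delta$ as in Section 2. Let $\mathcal T(w)$ consist of the points $w[\eta']$, where $\eta'$ runs over a uniform grid that is a $\Delta/(4L^2)$-net of $[-1,N+1]^m$.*
2. *Run Algorithm 2.1 to obtain $\bar w=(\bar x,\bar t,\bar\eta,\bar u,\bar\sigma)$.*
3. *Compute a nearest point $(\hat\xi,\hat u)\in\mathcal M$ to $(\bar\eta,\bar u)$, and the nearest point $\hat\sigma\in\mathbb R^l_-$ to $\bar\sigma$. Put*
$$\bar y=\hat\xi/N,\qquad\zeta=(\bar\eta-\hat\xi)/N,\qquad b=\hat u-a(\bar x)+\bar t\,\mathbf 1.$$
4. *Return $(\bar x,\bar y)$, the vector $v$ of (3.11) below, and*
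$$\tilde f(x,y)=\hat f(x,y)+s_b(Ny),\qquad\tilde g(x,y)=g(x,y+\zeta)-g(\bar x,\bar y+\zeta)+\hat\sigma.\tag{3.6}$$

### 3.3 Proof of Theorem 1.1

*Size of the perturbations.* Since $\bar w\in W_0$,
$$\|\zeta\|\le\kappa,\qquad\|b\|\le2\kappa,\qquad\|\hat\sigma-g(\bar x,\bar y+\zeta)\|\le2\kappa.$$
By (3.3), $\|\tilde f_j-f_j\|_k\le\delta$. By Assumption 1.1(i), $\|\tilde g_i-g_i\|_k\le3\kappa\le\delta$. Theorem 2.1 also gives
$$F(\bar z)\le E(\bar w)+\kappa\le F(x^0,y^0)+\varepsilon L+\kappa\le F(x^0,y^0)+\delta.$$

*Feasibility.* Any $(x,y)$ with $y\in Y$ and $\tilde g(x,y)\le0$ has $x\in X_\mu$. This applies to $\bar z$, since $\tilde g(\bar z)=\hat\sigma\le0$.

Let $x\in X_\mu$, and let $y$ be feasible for the perturbed lower level program at $x$. Assumption 1.1(iii) and (3.1) give $y'\in Y$ with
$$\tilde f_j(x,y)+\nabla_y\tilde f_j(x,y)^T(y'-y)\le-\mu/2,\qquad j=1,\dots,p.$$
Since $\|\tilde f_j\|_2\le2$, it follows that
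$$\tilde f_j\big(x,y+s(y'-y)\big)\le-\frac{s\mu}2+ms^2\le-\frac{s\mu}4\qquad\Big(j\ge1,\ 0\le s\le\frac\mu{4m}\Big).\tag{3.7}$$
So $y$ is a limit of points that satisfy all $p$ constraints strictly.

The coefficient vector of $\tilde f(\bar x,\cdot/N)$ is $\hat u+\bar t\,\mathbf 1$. By (M2) and continuity, $\bar y$ is therefore a global solution of the perturbed lower level program at $\bar x$, with value $\bar t$. This proves (b).

*The value function.* Let $\tilde V$ be the perturbed value function, and let $x,x'\in X_\mu$ with $\|x-x'\|\le\mu^2/(32m)$. Apply (3.7) to a solution $y$ at $x$, with $s=8\|x-x'\|/\mu$. The resulting point is feasible at $x'$ and lies within $s\sqrt m$ of $y$. By symmetry, whenever either lower level program is feasible,
$$|\tilde V(x)-\tilde V(x')|\le C\|x-x'\|/\mu.\tag{3.8}$$

*Local optimality.* For $z=(x,y)\in\mathbb R^n\times Y$, define $w(z)=(x,t,\eta,u,\sigma)$ by
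$$\begin{aligned}t&=\tilde f_0(x,y),&u&=\bar u+a(x)-a(\bar x)-(t-\bar t)\mathbf 1,\\ \eta&=N(y+\zeta),&\sigma&=\bar\sigma+g(x,y+\zeta)-g(\bar x,\bar y+\zeta).\end{aligned}\tag{3.9}$$
This map is of class $C^2$, and $w(\bar z)=\bar w$. The first two terms in the bracket of (3.4) are constant along it.

Let $z$ be feasible for $(\widetilde{\mathrm{BP}})$. By (M1),
$$(\eta,u)-(\bar\eta-\hat\xi,\ \bar u-\hat u)=\big(Ny,\ a(x)+b-t\mathbf 1\big)\in\mathcal M.$$
Also $\sigma-(\bar\sigma-\hat\sigma)=\tilde g(z)\le0$. So neither distance in (3.4) is larger at $w(z)$ than at $\bar w$. Writing $F_\zeta(x,y)=F(x,y+\zeta)$, we obtain
$$F_\zeta(z)-F_\zeta(\bar z)\ge E(w(z))-E(\bar w).\tag{3.10}$$

Suppose in addition that $\|x-\bar x\|\le\mu^2\Delta/(C_3L^2)$, where $C_3$ is a large constant. Since $t=\tilde V(x)$, estimate (3.8) gives
$$\|w(z)-\bar w[\eta]\|\le CL\|x-\bar x\|/\mu\le\Delta/(4L).$$
The point $\bar w[\eta]$ is in turn within $\Delta/(4L)$ of $\mathcal T(\bar w)$. Hence $w(z)\in W$, and (2.1) applies to it.

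Let $A$ be the Jacobian of $w(\cdot)$ at $\bar z$, and put $h=z-\bar z$. Then $\|w(z)-\bar w\|\le L\|h\|$ and $\|w(z)-\bar w-Ah\|\le\frac L2\|h\|^2$. Combining these bounds with (2.1) and (3.10) gives
$$F_\zeta(z)-F_\zeta(\bar z)\ge\nabla E(\bar w)^TAh-3\varepsilon L^3\|h\|^2.$$
Define
$$v=\nabla F_\zeta(\bar z)-\nabla F(\bar z)-A^T\nabla E(\bar w).\tag{3.11}$$
Since $\|F-F_\zeta\|_2\le\kappa$, we have $\|v\|\le\kappa+2\varepsilon L^2\le\delta$, which completes (a). For the same reason,
$$F(z)+v^Th\ge F(\bar z)-(3\varepsilon L^3+\kappa/2)\|h\|^2\ge F(\bar z)-\tfrac\delta2\|h\|^2.$$
Adding $\delta\|h\|^2$ gives the inequality in (c).

*Cost.* The parameters were chosen in the order $N,\kappa,c,L,\varepsilon,\Delta$. Each of $N$, $c$, $L$, $1/\varepsilon$, $1/\Delta$ and $|\mathcal T(w)|$ is at most $T^C$. In particular, the radius obtained above is at least $T^{-C}$, and Algorithm 2.1 makes at most $T^C$ moves.

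At each iterate, the active cells and the clusters are found in $T^C$ operations by (S3). Every point tried from that iterate changes $u$ by at most $\kappa$. Lemma 3.3(b) and (S3) then either give its distance to $\mathcal M$ together with a nearest point, or show that this distance exceeds $2\kappa$. In the second case $G>1$ at that point, so it is never selected.

The derivatives needed in Steps 2 and 3 of Algorithm 2.1 are obtained from Lemma 3.3(c), (S3) and $T^C$ evaluations. Symmetric Gaussian elimination applied to $\nabla^2G+\varepsilon I$ either shows that this matrix is positive semidefinite or yields the direction for Step 3. It takes $O((n+T^C)^3)$ operations. The stated bounds follow. ■

**Remark 3.1** Suppose that $p=0$ and that $g$ does not depend on $y$. Then only a point $x^0$ with $g(x^0)\le0$ is needed: omit $\chi_0$, and obtain $y^0$ by minimizing $\hat f_0(x^0,\cdot)$ on each cell. In this setting the exponent must grow with $m$. Indeed, if $f_0$ does not depend on $x$, then $\bar y$ minimizes it to within $2\delta$, and this requires $\Omega(\delta^{-m/(k+1)})$ evaluations [17].

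## 4 Consequences for the unperturbed program

A small backward error need not place the output near a solution of an ill-conditioned program. We give two situations, both for simple bilevel programs, in which it does. Throughout this section $p=0$ and $f=f_0$.

Let $\delta_\nu\to0$, and suppose that the corresponding outputs $(x^\nu,y^\nu)$ converge to $(x^*,y^*)$. The limit is feasible for (BP), because
$$g_i(x^\nu,y^\nu)\le\delta_\nu\quad\text{and}\quad f(x^\nu,y^\nu)\le V(x^\nu)+2\delta_\nu.$$

Suppose that every point of $S(x^*)$ is interior to $Y$ and that $\nabla^2_{yy}f$ is positive definite there. Then $S(x^*)=\{y_0,\dots,y_s\}$ with $y_0=y^*$, and each $y_i$ continues to a smooth branch $y_i(x)$ of local minimizers. Put $V_i(x)=f(x,y_i(x))$. Near $(x^*,y^*)$, the program reduces to
$$\text{(RP)}\qquad\min\ F(x,y_0(x))\quad\text{s.t.}\quad V_0(x)\le V_i(x),\ i=1,\dots,s,\qquad g(x,y_0(x))\le0.$$

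**Proposition 4.1** *In this situation, let $k\ge3$ and suppose that the active constraint gradients of* (RP) *at $x^*$ are linearly independent.*

(a) *The point $x^*$ is a KKT point of* (RP), *and the Hessian of the Lagrangian is positive semidefinite on the tangent space of the active constraints. Moreover, $(x^*,y^*)$ is a KKT point of* (CP).

(b) *If strict complementarity holds and this restricted Hessian is nonsingular, then $(x^*,y^*)$ is a strict local minimizer of* (BP) *in the variables $(x,y)$, and $\|(x^\nu,y^\nu)-(x^*,y^*)\|=O(\delta_\nu)$.*

**Proof.** For large $\nu$, the perturbed programs have the same reduction on a fixed neighborhood of $(x^*,y^*)$. By the implicit function theorem and Theorem 1.1(a), their reduced data are within $O(\delta_\nu)$ of those of (RP) in the $C^2$ norm.

The point $x^\nu$ is a local minimizer of the perturbed reduced program, and linear independence persists there. So its multipliers converge, and the first and second order necessary conditions pass to the limit on the stated tangent space.

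Let $\lambda_1,\dots,\lambda_s$ and $\lambda'$ be the limiting multipliers of the two groups of constraints. Give the constraint $f-V\le0$ of (CP) the multiplier $\sum_i\lambda_i$, and give the constraint $\nabla_yf=0$ the multiplier
$$-(\nabla^2_{yy}f)^{-1}\nabla_y(F+\lambda'^Tg),$$
evaluated at $(x^*,y^*)$. By Danskin's theorem, the Clarke generalized gradient $\partial V(x^*)$ is the convex hull of the vectors $\nabla V_i(x^*)=\nabla_xf(x^*,y_i)$. The KKT conditions of (RP) thus give those of (CP). This proves (a).

Under the hypotheses of (b), the second order sufficient condition holds, and the KKT equations for the active constraints have a nonsingular Jacobian. For large $\nu$, the point $x^\nu$ and its multipliers solve these equations up to $O(\delta_\nu)$. The inverse function theorem gives the estimate. ■

For generic polynomial data, no condition on a limit point is needed. Call a feasible point $(\bar x,\bar y)$ a *strict local solution* if every other feasible point with $x$ close enough to $\bar x$ has a larger objective value.

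**Proposition 4.2** *Fix $n,m,l\ge1$ and $d\ge2$. Consider the simple bilevel programs in which $g_1=\|x\|^2-\rho$ with $\rho>0$, and $F,f,g_2,\dots,g_l$ are polynomials of degree at most $d$ in each variable. Outside a closed semialgebraic set of measure zero in the space of coefficients, the following holds. Given a feasible point, the variant of Algorithm 3.1 described in the proof returns a point within $O(\delta)$ of a strict local solution of the unperturbed program, as $\delta\to0$. The implied constant depends on the program.*

**Proof.** Compose the data with a smooth bounded map of $x$ that has bounded derivatives, is the identity on the ball $\|x\|^2\le\rho+1$, and sends no other point into the interior of that ball. After division by a constant, Assumption 1.1 holds with $k=2$.

Run Algorithm 3.1 with $N=1$, $\hat f=f$, the tensor product Bernstein basis of degree $d$, and $\kappa$ a small multiple of $\delta$. Now $\mathcal M$ is itself a fixed semialgebraic set, so (S2) and (S3) apply to it directly and Lemmas 3.1–3.3 are not needed. The rest of Section 3 is unchanged, with constants that also depend on $d$.

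For small $\delta$, the perturbed feasible set lies in the ball on which the data were not modified. By (3.6), the output is therefore a strict local solution of a program in the same polynomial family, whose coefficients differ from the given ones by $O(\delta)$.

The strict local solutions of any program form a countable set. In our family they form a semialgebraic family of sets, so each of these sets is finite. By cell decomposition, outside a closed semialgebraic set of lower dimension they are locally given by finitely many $C^1$ functions of the coefficients. These functions are locally Lipschitz, which gives the estimate. ■

## References

[1] A.A. Ahmadi and J. Zhang, *On the complexity of finding a local minimizer of a quadratic function over a polytope*, Math. Program., **195**(2022), 783–792.

[2] J.H. Alcantara, M. Inoue and A. Takeda, *Improved KKT complexity for first-order bilevel optimization under weak lower-level convexity*, arXiv:2609.39736, 2026.

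[3] J. Bochnak, M. Coste and M.-F. Roy, Real Algebraic Geometry, Springer, Berlin, 1998.

[4] J. Bolte, Q.-T. Le, E. Pauwels and S. Vaiter, *Geometric and computational hardness of bilevel programming*, arXiv:2407.12372, 2024.

[5] C. de Boor, A Practical Guide to Splines, revised edition, Springer, New York, 2001.

[6] M.G. Crandall, H. Ishii and P.-L. Lions, *User's guide to viscosity solutions of second order partial differential equations*, Bull. Amer. Math. Soc., **27**(1992), 1–67.

[7] D. Davis, M. Díaz and D. Drusvyatskiy, *Escaping strict saddle points of the Moreau envelope in nonsmooth optimization*, SIAM J. Optim., **32**(2022), 1958–1983.

[8] X. Deng, *Complexity issues in bilevel linear programming*, in Multilevel Optimization: Algorithms and Applications, Kluwer, Dordrecht, 1998, 149–164.

[9] D. Drusvyatskiy, A.D. Ioffe and A.S. Lewis, *Generic minimizing behavior in semialgebraic optimization*, SIAM J. Optim., **26**(2016), 513–534.

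[10] H. Everett, *Generalized Lagrange multiplier method for solving problems of optimum allocation of resources*, Oper. Res., **11**(1963), 399–417.

[11] R. Ke, W. Yao, J.J. Ye and J. Zhang, *Generic property of the partial calmness condition for bilevel programming problems*, SIAM J. Optim., **32**(2022), 604–634.

[12] G.H. Lin, M. Xu and J.J. Ye, *On solving simple bilevel programs with a nonconvex lower level program*, Math. Program., **144**(2014), 277–305.

[13] S. Lu, M. Razaviyayn, B. Yang, K. Huang and M. Hong, *Finding second-order stationary points efficiently in smooth nonconvex linearly constrained optimization problems*, Adv. Neural Inf. Process. Syst., **33**(2020).

[14] S. Masiha, Z. Shen, N. Kiyavash and N. He, *Select-then-differentiate: solving bilevel optimization with manifold lower-level solution sets*, arXiv:2605.09209, 2026.

[15] J. Mirrlees, *The theory of moral hazard and unobservable behaviour: Part I*, Rev. Econ. Stud., **66**(1999), 3–21.

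[16] A. Mitsos, P. Lemonidis and P. Barton, *Global solution of bilevel programs with a nonconvex inner program*, J. Global Optim., **42**(2008), 475–513.

[17] A.S. Nemirovski and D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, New York, 1983.

[18] Yu. Nesterov and B.T. Polyak, *Cubic regularization of Newton method and its global performance*, Math. Program., **108**(2006), 177–205.

[19] J. Nie, L. Wang and J.J. Ye, *Bilevel polynomial programs and semidefinite relaxation methods*, SIAM J. Optim., **27**(2017), 1728–1757.

[20] M. Xu and J.J. Ye, *A smoothing augmented Lagrangian method for solving simple bilevel programs*, Comput. Optim. Appl., **59**(2014), 353–377.

[21] M. Xu, J.J. Ye and L. Zhang, *Smoothing SQP methods for solving degenerate nonsmooth constrained optimization problems with applications to bilevel programs*, SIAM J. Optim., **25**(2015), 1388–1410.

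[22] J.J. Ye and D.L. Zhu, *New necessary optimality conditions for bilevel programs by combining MPEC and the value function approach*, SIAM J. Optim., **20**(2010), 1885–1905.

[23] Z. Zhang, M. Yu, A. Velasquez, N.D. Bastian and J. Liu, *To solve bilevel optimization with nonconvex lower levels, we need second-order stationarity*, arXiv:2609.30501, 2026.
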